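# Trap or Pathway? A Short Proof for the AI–Renewables Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gui and Dai (2026) study a game in which a policymaker builds renewable capacity and an AI developer then chooses capability. Their main result classifies equilibrium emissions. Outside explicit parameter regions, greater climate stress makes AI fossil-reliant when scaling is market-led and carbon-free when scaling is resource-led. We give a short, self-contained proof of the whole classification. Written as a function of energy use, the developer's revenue is convex in the first regime and concave in the second, and a single lemma then yields both climate thresholds. We break ties toward the larger choice and describe the equilibrium whenever it exists. We also correct one boundary case in which the original statement is false.

## 1. Introduction

Clean power can displace fossil power, but it can also make a larger AI system worth building. Gui and Dai (2026) show that which effect prevails depends on how fast the value of capability grows relative to its energy requirement. When value keeps pace, worsening climate conditions can push the equilibrium into fossil use, which they call the *adaptation trap*. When value lags, the same conditions can push it out of fossil use, which they call the *adaptation pathway*. These two statements, their Propositions 3 and 4, form their main theorem. They rest on the developer's best responses, their Propositions 1 and 2.

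The original proof proceeds by cases. Its market-led best response uses three auxiliary functions, four auxiliary thresholds and five parameter configurations, with further splits on the exponents. The trap and pathway thresholds are then constructed separately, each with an interior and an endpoint subcase.

This paper proves all four propositions from three observations. First, when the developer's decision is measured in energy, the two regimes are convex and concave revenue, so there are no inflection points to locate. Second, in the convex regime, fossil use is equivalent to two inequalities that are monotone in capacity. Their roots never need to be computed or ordered. Third, whenever a climate threshold is needed, there is a capacity $t$ such that the developer's energy use lies on the same side of $t$ as the policymaker's investment. One lemma shows that investment reaches $t$ exactly when climate stress reaches a threshold. The trap and the pathway differ in which side of $t$ contains the fossil use.

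We impose no further restriction on the primitives. The original statement does need two clarifications. It is false at one boundary configuration, for which we prove the correct conclusion. It also presumes an equilibrium, which can fail to exist in the market-led regime at low climate stress.

Section 2 reviews earlier work and Section 3 sets out the model. Sections 4 and 5 state the results for the two players. Section 6 gives examples, Section 7 an extension, and Section 8 concludes. All propositions are proved in the companion that follows the references.

## 2. Literature

The argument draws on two lines of work.

### 2.1. AI Scaling and Clean Capacity

The model and the classification are due to Gui and Dai (2026), whose proof is the only earlier one we know. We retain three of their ideas: the market-led developer has only three candidate choices, welfare at frontier capability is concave in capacity, and welfare differences are affine in baseline emissions. Each is derived again here. Our contribution is to remove the case analysis around these ideas and to replace the two threshold constructions by one.

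### 2.2. Comparative Statics and Commitment

That a higher reward for an action moves the optimal action upward is the principle of monotone comparative statics (Topkis 1978; Milgrom and Shannon 1994). Lemma 1 is an elementary instance. It compares value functions, which remain continuous even when the objective is discontinuous in the choice variable, as in Milgrom and Segal (2002). Measuring output by the input it requires is likewise a standard device. For the role of follower ties in commitment games, see von Stengel and Zamir (2010). Our proofs invoke no theorem from these papers.

## 3. Model

A policymaker chooses renewable capacity $y\in[0,k]$. A developer observes $y$ and chooses capability $x\in[0,1]$. The parameters satisfy $\theta,\lambda,k,e_f,\xi>0$, $\alpha\ge0$, $\eta>1$, $0<b<1$ and $0<c_r<c_f$.

### 3.1. Capability, Load, and Emissions

Capability $x$ earns revenue $\theta x^\lambda$ and requires energy $z=kx^{1+\alpha}$, which we call the *load*. The first $y$ units are renewable and cost $c_r$ each. Further units are fossil, cost $c_f$ each, and emit $e_f$ each.

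We take the load $z\in[0,k]$ as the decision variable. Put
$$
\rho=\frac{\lambda}{1+\alpha},\qquad \delta=c_f-c_r,\qquad X(z)=(z/k)^{1/(1+\alpha)},\qquad R(z)=\theta(z/k)^\rho .
$$
Capability is then $X(z)$, revenue is $R(z)$, and profit is
$$
P(z,y)=R(z)-c_rz-\delta(z-y)^+. \tag{1}
$$
Scaling is *market-led* if $\rho\ge1$, so that $R$ is convex. It is *resource-led* if $\rho<1$, so that $R$ is strictly concave.

As in Gui and Dai (2026), the developer breaks ties upward. Let $z(y)$ be the largest maximizer of $P(\cdot,y)$. The resulting capability and emissions are
$$
x^*(y)=X(z(y)),\qquad E(y)=e_f\,(z(y)-y)^+.
$$

### 3.2. Investment and Welfare

The investment cost $V$ is increasing and convex, with $V(0)=0$ and finite left derivative $V'(k)$. In particular, it is continuous on $[0,k]$. Given baseline emissions $d_0\ge0$, welfare is
$$
W(y)=\eta P(z(y),y)-\xi\bigl(1-bx^*(y)\bigr)\bigl(d_0+E(y)\bigr)-V(y). \tag{2}
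$$
Gui and Dai write the equilibrium capacity $y^*$ as the maximizer of $W$. We take it to be the largest maximizer, which agrees with their definition when the maximizer is unique and also covers ties. Statements about $y^*$ apply whenever it exists.

## 4. The Developer's Choice of Load

We begin with market-led scaling. The following condition decides whether fossil power is ever used:
$$
\theta\le\max\{c_fk/\rho,\ c_rk\}\quad\text{and}\quad(\rho,\theta)\ne(1,c_fk). \tag{a}
$$
The inequality is condition (a) of Gui and Dai. The excluded point is our correction, and Example 1 shows that it is necessary.

**Proposition 1.** *Let $\rho\ge1$. There are thresholds $0\le y_1\le y_2\le\infty$ such that, for $y\in[0,k]$,*
$$
z(y)=\begin{cases}0,&y<y_1,\\ y,&y_1\le y<y_2,\\ k,&y\ge y_2,\end{cases}
$$
*with $y_2=\infty$ if (a) holds and $y_2<k$ otherwise. Thus $E(y)>0$ exactly when $y_2\le y<k$.*

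With convex revenue, the developer stays out, uses exactly the clean supply, or goes to the frontier.

For resource-led scaling, let $z_f$ and $z_r$ maximize $R(z)-c_fz$ and $R(z)-c_rz$ on $[0,k]$. Explicitly,
$$
z_i=k\min\Bigl\{1,\Bigl(\frac{\rho\theta}{c_ik}\Bigr)^{1/(1-\rho)}\Bigr\},\qquad i\in\{f,r\}. \tag{3}
$$
Hence $z_f=z_r=k$ if $\theta\ge c_fk/\rho$, and $z_f<z_r\le k$ otherwise.

**Proposition 2.** *Let $\rho<1$. Then $z(y)=\min\{\max\{y,z_f\},z_r\}$. Thus $E(y)>0$ exactly when $y<z_f$.*

With concave revenue, the load follows clean supply between the levels that the two energy prices would support. Applying $X$ to Propositions 1 and 2 gives the capability formulas of Gui and Dai.

## 5. Equilibrium Capacity

Two facts about welfare serve both regimes. The first concerns the frontier. Put
$$
m=\eta(c_f-c_r)+(1-b)e_f\xi .
$$
Wherever $z(y)=k$, equations (1) and (2) give $W(y)=my-V(y)+C$, with $C$ independent of $y$. For $0\le t<k$, let $\hat y(t)$ be the largest maximizer of $my-V(y)$ on $[t,k]$. It does not depend on $d_0$, and by concavity
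$$
\hat y(t)=k\iff V'(k)\le m. \tag{4}
$$

The second fact concerns climate stress. Call $t\in[0,k)$ *separating* if $z(\cdot)$ restricted to $[t,k]$ is continuous and
$$
z(y)\le t\ \text{ for }y<t,\qquad z(y)\ge t\ \text{ for }y\ge t,\qquad z(k)>t. \tag{5}
$$

**Lemma 1.** *Let $t$ be separating. There is a finite $\bar d\ge0$ with the following properties. If $d_0\ge\bar d$, then $y^*$ exists and is the largest maximizer of $W$ on $[t,k]$. If $d_0<\bar d$, then every maximizer of $W$ on $[0,k]$ is less than $t$.*

A larger $d_0$ rewards capability, so it favors the upper side of $t$ in either regime.

### 5.1. Convex Revenue: The Adaptation Trap

**Proposition 3.** *Let $\rho\ge1$.*

*(i) If (a) holds, or if $V'(k)\le m$, then $E(y^*)=0$ for every $d_0\ge0$ at which $y^*$ exists.*

*(ii) Otherwise, there is a finite $\bar d_m\ge0$ such that, whenever $y^*$ exists, $E(y^*)>0$ if and only if $d_0\ge\bar d_m$. For all $d_0\ge\bar d_m$, the capacity $y^*$ exists and takes the same value, $\hat y(y_2)$.*

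Here the separating capacity is $y_2$, and fossil use lies on its upper side.

### 5.2. Concave Revenue: The Adaptation Pathway

**Proposition 4.** *Let $\rho<1$. Then $y^*$ exists for every $d_0\ge0$.*

*(i) If $\theta\ge c_fk/\rho$ and $V'(k)>m$, then $E(y^*)>0$ for every $d_0\ge0$.*

*(ii) Otherwise, there is a finite $\bar d_c\ge0$ such that $E(y^*)=0$ if and only if $d_0\ge\bar d_c$.*

When $z_f<k$, the separating capacity is $z_f$, and fossil use lies on its lower side.

## 6. Counterexamples and a Calibration Check

The two examples explain the qualifications in Proposition 3. Nothing in this section is used in the proofs.

**Example 1 (the boundary case).** Let $\rho=1$, $\theta=c_fk$ and $V'(k)>m$. The inequality in (a) holds, so the original statement predicts zero emissions. However, $P(z,y)=\delta\min\{z,y\}$, and upward tie-breaking gives $z(y)=k$ for every $y$. Welfare is therefore $my-V(y)+C$, whose maximizers all lie below $k$. Emissions are positive for every $d_0$, so this point belongs in part (ii), with $\bar d_m=0$.

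**Example 2 (nonexistence below the threshold).** Let $k=\theta=\xi=1$, $\alpha=d_0=0$, $\lambda=\eta=2$, $c_r=1/4$, $c_f=3/2$, $b=1/2$, $e_f=3$ and $V(y)=2y^4$. Then $y_1=1/4$, $y_2=1/2$, and
$$
W(y)=\begin{cases}-2y^4,&0\le y<1/4,\\ 2y^2-y/2-2y^4,&1/4\le y<1/2,\\ 4y-2y^4-5/2,&1/2\le y\le1.\end{cases}
$$
The middle piece increases strictly toward $1/8$. The first is nonpositive, and the last is at most $3\cdot2^{-1/3}-5/2<0$. Welfare has no maximizer.

**Calibration check.** For Instance B of Gui and Dai, inequalities (6) below give $y_2/k\approx0.717$. Since $m\approx0.201$ is less than $V'(y_2)\approx0.234$, we have $\hat y(y_2)=y_2$. This agrees with the 71.7% clean share that they report in the trap.

## 7. Extension: AI Lowers the Cost of Clean Capacity

Gui and Dai observe numerically that letting AI reduce investment costs can bring the trap forward. The proof of Lemma 1 gives the direction of this effect in general.

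**Proposition 5.** *Replace the investment cost by $\phi(x)V(y)$, where $\phi:[0,1]\to(0,1]$ is continuous and nonincreasing. Propositions 3 and 4 then hold with $\phi(1)V$ in place of $V$ in their conditions and in the definition of $\hat y$. If part (ii) of either proposition applies both before and after the replacement, its threshold does not increase.*

## 8. Conclusion

The adaptation trap and the adaptation pathway follow from one comparison of welfare across a separating capacity. Climate stress moves investment to the upper side, and the curvature of revenue in energy determines which side uses fossil power.

---

# Companion

## EC.1. Proofs of the Main Results

*Proof of Proposition 1.* The function $P(\cdot,y)$ is convex on $[0,y]$ and on $[y,k]$, so its largest maximizer is $0$, $y$ or $k$. For $y<k$, it is $k$ exactly when $P(k,y)\ge P(y,y)$ and $P(k,y)\ge P(0,y)=0$, that is, when
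$$
\frac{R(k)-R(y)}{k-y}\ge c_f\qquad\text{and}\qquad\theta-c_rk-\delta(k-y)\ge0. \tag{6}
$$
Both left sides are continuous and nondecreasing on $[0,k)$, the first because $R$ is convex. The solutions therefore form an interval $[y_2,k)$, or there are none and we set $y_2=\infty$.

Solutions exist exactly when both inequalities hold near $k$. The second does so if and only if $\theta>c_rk$. The chord slope in the first increases strictly to $\rho\theta/k$ if $\rho>1$, and is constantly $\theta/k$ if $\rho=1$. So the first holds near $k$ if and only if $\theta>c_fk/\rho$ or $(\rho,\theta)=(1,c_fk)$. Thus $y_2<k$ exactly when (a) fails. In that case $P(k,k)=\theta-c_rk>0$, so $z(k)=k$ as well.

For $y<y_2$, only the loads $0$ and $y$ remain. When $y>0$, the developer chooses $y$ exactly when $R(y)/y\ge c_r$. This ratio is continuous and nondecreasing, which gives $y_1$. *Q.E.D.*

*Proof of Proposition 2.* By (1), $P(\cdot,y)$ is strictly concave, so a local maximizer is the unique global one. It equals $R(z)-c_rz$ on $[0,y]$, and $R(z)-c_fz$ plus a constant on $[y,k]$. If $y<z_f$, then $z_f$ is a local maximizer. If $y>z_r$, then $z_r$ is. Otherwise, profit rises on $[0,y]$ and falls on $[y,k]$, so the maximizer is $y$. *Q.E.D.*

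*Proof of Lemma 1.* Welfare is bounded on $[0,k]$. Its restriction to $[t,k]$ is continuous and so has a largest maximizer. If $t=0$, take $\bar d=0$.

Otherwise, let $W_0$ denote welfare at $d_0=0$. Up to a term independent of $y$, welfare equals $W_0(y)+d_0h(y)$, where
$$
h(y)=\xi b\,\bigl[X(z(y))-X(t)\bigr].
$$
Define
$$
U(d)=\max_{t\le y\le k}\{W_0(y)+d\,h(y)\},\qquad L(d)=\sup_{0\le y<t}\{W_0(y)+d\,h(y)\}.
$$
Both are Lipschitz because $|h|\le\xi b$. By (5), $h\le0$ on $[0,t)$, $h\ge0$ on $[t,k]$, and $h(k)>0$. Hence $L$ is nonincreasing, while $U$ is nondecreasing and tends to infinity. It follows that
$$
\{d\ge0:U(d)\ge L(d)\}=[\bar d,\infty)
$$
for some finite $\bar d$. Finally, $U(d_0)\ge L(d_0)$ says exactly that $[t,k]$ contains a global maximizer of $W$. When it does, the largest maximizer on $[t,k]$ is $y^*$. *Q.E.D.*

*Proof of Proposition 3.* If (a) holds, no capacity produces emissions, by Proposition 1. Otherwise $t=y_2<k$ is separating, since $z(y)\le y$ below $t$ and $z(y)=k$ on $[t,k]$. Apply Lemma 1. For $d_0<\bar d$, every maximizer lies below $t$ and produces no emissions. For $d_0\ge\bar d$, we have $y^*=\hat y(t)$, with emissions $e_f(k-\hat y(t))$. By (4), these vanish if $V'(k)\le m$, which completes (i). They are positive otherwise, which gives (ii) with $\bar d_m=\bar d$. *Q.E.D.*

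*Proof of Proposition 4.* By Proposition 2, $W$ is continuous, so $y^*$ exists. If $\theta\ge c_fk/\rho$, then $z(y)=k$ for all $y$, and $y^*=\hat y(0)$. By (4), this gives (i) when $V'(k)>m$, and (ii) with $\bar d_c=0$ when $V'(k)\le m$.

If $\theta<c_fk/\rho$, put $t=z_f<z_r$. Then $z(y)=t$ below $t$ and $z(y)=\min\{y,z_r\}$ on $[t,k]$, so $t$ is separating. Emissions vanish exactly on $[t,k]$, and Lemma 1 gives (ii) with $\bar d_c=\bar d$. *Q.E.D.*

## EC.2. Proof for the Extension

*Proof of Proposition 5.* The developer's problem is unchanged. Welfare remains bounded, it is continuous on every interval on which $z(\cdot)$ is, and its dependence on $d_0$ is unchanged. At the frontier the investment cost is $\phi(1)V$. The proofs above therefore apply with this substitution.

The replacement adds $s(y)=[1-\phi(x^*(y))]V(y)$ to $W_0$. By Propositions 1 and 2, $x^*$ is nondecreasing, so $s$ is a product of nonnegative nondecreasing functions. Hence $U$ rises by at least $s(t)$, whereas $L$ rises by at most $s(t)$, and $\bar d$ cannot increase. In the remaining cases of part (ii), namely $y_2=0$ and $z_f=k$, the threshold is zero both before and after the replacement. *Q.E.D.*
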